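# A FIRST-JUMP PROOF OF STRONG EFFICIENCY FOR MIXTURE SAMPLING OF REGULARLY VARYING RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $S_n$ be a sum of $n$ independent and identically distributed random variables with mean 0, unit variance, and a regularly varying right tail of index $\alpha>2$. Blanchet and Liu (2008) proved that, for any given $\tilde\varepsilon>0$, a suitably tuned state-dependent mixture sampler estimates $P(S_n>b)$ with bounded relative error over the region $b\ge n^{1/2+\tilde\varepsilon}$. We give a short proof of this theorem for the same sampler, region, and parameters. Up to the first large jump, the likelihood ratio is controlled by a telescoping product. The resulting inequality is used twice: first to show that the second moment is bounded over all states, and then to show that it has the right order. No Lyapunov function, smoothing, Taylor expansion, or large deviations theorem is needed.

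*Keywords:* Importance sampling; mixture; random walk; regular variation; stopping time; strong efficiency

2020 Mathematics Subject Classification: Primary 65C05; 60G50. Secondary 60G70

## 1. Introduction

The purpose of this paper is to give an elementary proof of the main result of Blanchet and Liu (2008), their Theorem 4. It states that a certain state-dependent importance sampling (SDIS) estimator for the tail of a regularly varying random walk is strongly efficient (its second moment is at most a constant times the square of its mean).

The estimator belongs to the mixture family introduced by Dupuis *et al.* (2007). At each step the sampler may force a jump, that is, an increment covering more than a fraction $a$ of the remaining distance to the target. Dupuis *et al.* (2007) and Hult and Svensson (2012) analyzed such samplers for a fixed number $n$ of steps. In particular, Hult and Svensson (Lemma 3.1 of the preprint version) bound the likelihood ratio by locating the first jump, and we borrow this idea. Their bound deteriorates as $n$ grows, for two reasons: the distance may shrink by a factor $(1-a)^{n-1}$ before the jump, and the likelihood ratio may keep growing after it.

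Blanchet and Liu (2008) obtained uniformity in $n$ from a Lyapunov inequality. They smooth the increment distribution, expand a candidate Lyapunov function to second order, estimate the three resulting terms, and tune the parameters until the negative terms dominate. We know of no other proof for their estimator. Later work avoids Lyapunov functions by changing the estimator. Murthy *et al.* (2014) split the event according to the largest increment and obtain vanishing relative error, using a truncated exponential twist and uniform large deviations asymptotics. Chen *et al.* (2019) use a mixture on path space together with sample path large deviations, for deviations of order $n$.

To be more precise, let $S_n=X_1+\dots+X_n$, where the increments are independent and identically distributed (i.i.d.) with mean 0, unit variance, and a regularly varying right tail of index $\alpha>2$. We prove that the sampler of Blanchet and Liu with design parameter $\varepsilon>0$ is strongly efficient over $b\ge c_0n^{1/2+2\varepsilon}$, for every $c_0>0$. As in their proof, one takes $\varepsilon=\tilde\varepsilon/2$ to cover $b\ge n^{1/2+\tilde\varepsilon}$. We keep only two of their tuning requirements: sampling is nominal near the target, and the mixture probabilities stay away from 1. Their other algorithms are not considered here.

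The argument has three steps. First, we show that the walk is very unlikely to cover all but a small fixed fraction of the distance without a jump. This is an adaptation of the first passage iteration of Kahane and Hoffmann-Jørgensen; see Hoffmann-Jørgensen (1974). Second, we stop at the first jump and bound everything that follows by $M_{n-1}$, the largest second moment over all shorter problems. Third, we observe that the resulting inequality itself forces $M_n=M_{n-1}$ for large $n$. Consequently, the behavior of the sampler after the first jump never has to be examined.

Section 2 describes the algorithm. Section 3 contains an identity for the second moment and the first step. The other two steps, and the main theorem, are in Section 4.

## 2. The SDIS algorithm

Let $(X_k:k\ge1)$ be i.i.d. with mean 0, unit variance, and distribution function $F$. We assume that $\bar F=1-F$ satisfies $\bar F(tx)/\bar F(x)\to t^{-\alpha}$ as $x\to\infty$ for every $t>0$, where $\alpha>2$.

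We use two textbook facts. Kolmogorov's inequality states that
$$P\Big(\max_{k\le n}|S_k|\ge x\Big)\le \frac n{x^2},\qquad x>0;$$
in particular, $\bar F(x)\le x^{-2}$. Potter's bounds (Bingham *et al.* (1987, Theorem 1.5.6)) state that, for any $\zeta,y_0>0$, there is a constant $C$ such that
$$C^{-1}\Big(\frac xy\Big)^{\alpha-\zeta}\le\frac{\bar F(y)}{\bar F(x)}\le C\Big(\frac xy\Big)^{\alpha+\zeta},\qquad x\ge y\ge y_0. \tag{1}$$

Fix $\varepsilon,\theta,\kappa>0$, $a\in(0,1)$, a distribution function $F_1$ with $\bar F_1(x)\sim\bar F(x)$ as $x\to\infty$ (for instance, $F_1=F$), and an exponent
$$\nu>\max\Big\{1,\frac{\alpha(1/2+2\varepsilon)-1}{\alpha\varepsilon}\Big\}. \tag{2}$$
Since both tails are positive and monotone, $\bar F_1/\bar F$ is bounded away from 0 and $\infty$.

A *state* $(m,x)$ consists of the number $m\ge1$ of remaining steps and the signed distance $x\in\mathbb R$ to the target. Define
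$$h(m,x)=m\bar F_1(x)+\bar F_1\Big(\frac{x}{m^{1/2+\varepsilon}}\Big)^{\nu},\qquad p(m,x)=\frac{\theta\bar F(ax)}{h(m,x)}.$$
Call the state *active* if $\kappa h(m,x)^2<1$. From now on we assume the following.

**(A)** There is a $c>0$ such that $x\ge cm^{1/2+\varepsilon}$ at every active state.

**(B)** The supremum of $p(m,x)$ over active states is less than 1.

These conditions are easy to meet. Condition (A) holds with $c=1$ if $\kappa\ge\bar F_1(1)^{-2\nu}$. Condition (B) holds for small $\theta$, because $p(m,x)\le\theta\bar F(ax)/\bar F_1(x)$ and the ratio of tails is bounded.

Given the target $b$, write $D_k=b-S_k$, with $S_0=0$. Step $k$ is a *jump* if $X_k>aD_{k-1}$, whether or not the current state is active. Thus
$$D_k\ge(1-a)D_{k-1}\quad\text{if step $k$ is not a jump.} \tag{3}$$

**Algorithm 1.** (Blanchet and Liu (2008, Algorithm 2).) The inputs are $n$ and $b$.

(i) For $k=1,\dots,n$, let $(m,x)=(n-k+1,D_{k-1})$. If this state is not active, draw $X_k$ from $F$. If it is active, draw $X_k$ from $F$ conditioned on $(ax,\infty)$ with probability $p(m,x)$, and from $F$ conditioned on $(-\infty,ax]$ otherwise.

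(ii) Record the likelihood ratio of each step,
$$r_k=\begin{cases}1&\text{if $(m,x)$ is not active},\\ h(m,x)/\theta&\text{if $(m,x)$ is active and } X_k>ax,\\ F(ax)/(1-p(m,x))&\text{if $(m,x)$ is active and } X_k\le ax,\end{cases} \tag{4}$$
and put $L_k=r_1\cdots r_k$, with $L_0=1$.

(iii) Return $Z=L_n\mathbf 1(S_n>b)$.

Let $Q$ denote the sampling law; $P$ and $E$ always refer to the original law. Since $L_n=dP/dQ$ on the first $n$ increments, $Z$ is unbiased. A replication takes $O(n)$ draws and function evaluations. The last step can also be integrated out, which gives the unbiased estimator
$$Z'=L_{n-1}\bar F(D_{n-1})=E^Q(Z\mid X_1,\dots,X_{n-1}).$$

**Remark 1.** In the notation of Blanchet and Liu (2008), $m=\beta_\delta(t)$, $x=\lambda_\delta(y)$, the active set is $\{g_\delta<1\}$, and $p$ is given by their (8). Their $\nu$ exceeds the right-hand side of (2) by 1. Condition (A) is their (11), and (B) follows from the requirement $p\le\frac12$ imposed in the proof of their Theorem 3. Hence their choices of parameters are covered here. Their analysis concerns $Z$, while their pseudocode ends with a multiplication by a tail probability, which we read as $Z'$. We treat both. In (4) we use the exact likelihood ratio, restoring a factor $a$ omitted from the indicators in their pseudocode.

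Below, $C$ denotes a finite constant that may change from line to line. It may depend on the distributions and the fixed parameters, but not on $n$, $b$, $m$, or $x$.

## 3. Stopping times and SDIS

Write the second moment as
$$V(n,b)=E^Q(Z^2)=E(L_n;\,D_n<0),\qquad V(0,b)=\mathbf 1(b<0).$$
The ratio $r_k$ depends only on the current state and on $X_k$. By the Markov property, every stopping time $T\le n$ therefore satisfies
$$V(n,b)=E\big(L_T\,V(n-T,D_T)\big). \tag{5}$$

We will stop when the walk jumps or comes close to the target. The next lemma shows that coming close without a jump is unlikely. Put $\rho=(1-a)/2$.

**Lemma 1.** *Let $n\ge1$ and $K\ge0$ be integers, and let $0<d\le\rho^Kb$. Let $G$ be the event that, for some $k\le n$, we have $D_k\le d$ and none of the first $k$ steps is a jump. Then $P(G)\le(n/d^2)^K$.*

*Proof.* We use induction on $K$, for all $b$ at once. The case $K=0$ is trivial. Let $K\ge1$, so that $d\le b/2$, and let $\sigma=\inf\{k:D_k\le b/2\}$. Kolmogorov's inequality gives $P(\sigma\le n)\le4n/b^2\le n/d^2$.

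On $G$ we have $\sigma\le n$, and step $\sigma$ is not a jump. By (3), $D_\sigma\ge\rho b$, and so $d\le\rho^{K-1}D_\sigma$. Starting from $D_\sigma$, the distance must then fall to $d$ or below within $n$ steps and without a jump. By the strong Markov property and the induction hypothesis, this has conditional probability at most $(n/d^2)^{K-1}$. ∎

## 4. Efficiency via the first jump

We need three bounds that follow directly from the definitions of $h$ and $r_k$. They are verified at the end of the section.

**Lemma 2.** *Assume (A) and (B), and let step $k$ start from the state $(m,x)$.*

(i) *We always have $r_k\le C$. If the step is a jump then $r_k\le C\min\{h(m,x),1\}$.*

(ii) *There is an $x_0>0$ such that $r_k\le m/(m-1)$ whenever $x\ge x_0$, $m\ge2$, and the step is not a jump.*

(iii) *For each fixed $c'>0$, we have $h(m,x)\le Cm\bar F(x)$ whenever $x\ge c'm^{1/2+2\varepsilon}$.*

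By (i), each of the numbers
$$M_n=\sup\{V(m,x):0\le m\le n,\ x\in\mathbb R\}$$
is finite. The following inequality is the core of the proof.

**Proposition 1.** *Assume (A) and (B). There are constants $\delta\in(0,1)$, $b_0$, and $C$ such that, for $n\ge1$ and $b\ge\max\{b_0,cn^{1/2+\varepsilon}\}$,*
$$V(n,b)\le CM_{n-1}\,\bar F(b)\sum_{m=1}^n\frac nm\min\{h(m,\delta b),1\}. \tag{6}$$

*Proof.* With $\eta=4\varepsilon/(1+2\varepsilon)$, the assumption $b\ge cn^{1/2+\varepsilon}$ gives
$$n\le Cb^{2-\eta}. \tag{7}$$
Fix an integer $K>(2\alpha+2)/\eta$, and set $\delta=\rho^K$, $b_0=\max\{1,x_0/\delta\}$, and $d=\delta b$. Let $T$ be the first $k\ge1$ such that step $k$ is a jump, or $D_k\le d$, or $k=n$.

Each of the first $T$ steps starts at a distance greater than $d\ge x_0$. Hence, if $0\le k\le\min\{T,n-1\}$ and none of the first $k$ steps is a jump, Lemma 2(ii) gives
$$L_k\le\frac n{n-1}\cdot\frac{n-1}{n-2}\cdots\frac{n-k+1}{n-k}=\frac n{n-k}. \tag{8}$$
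In (5) we have $V(n-T,D_T)\le M_{n-1}$. We split the expectation into three cases.

*Step $T$ is a jump.* For $1\le m\le n$, this happens with $T=n-m+1$ only if $X_{n-m+1}>ad$, an event of probability $\bar F(ad)$. In that case (8), Lemma 2(i), and the monotonicity of $h(m,\cdot)$ give
$$L_T=L_{T-1}r_T\le C\,\frac nm\min\{h(m,d),1\}.$$

*Step $T$ is not a jump and $T<n$.* Then the event $G$ of Lemma 1 occurs, and $L_T\le n$ by (8).

*Step $T$ is not a jump and $T=n$.* Then $D_n>0$ by (3), so $V(0,D_n)=0$.

Adding the contributions, we obtain
$$V(n,b)\le M_{n-1}\bigg(C\bar F(ad)\sum_{m=1}^n\frac nm\min\{h(m,d),1\}+n\Big(\frac n{d^2}\Big)^K\bigg).$$
By (1), $\bar F(ad)\le C\bar F(b)$. By (7), (1), and the choice of $K$,
$$n(n/d^2)^K\le Cb^{2-K\eta}\le C\bar F(b)^2.$$
This term can be absorbed into the right-hand side of (6), because the summand with $m=n$ is at least $\bar F_1(b)\ge\bar F(b)/C$. ∎

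We can now prove the main result. The case $c_0=1$, $\varepsilon=\tilde\varepsilon/2$ gives Theorem 4 of Blanchet and Liu (2008).

**Theorem 1.** *Let the increments be i.i.d. with mean 0, unit variance, and a regularly varying right tail of index $\alpha>2$. Let the parameters of Algorithm 1 be as in Section 2, satisfying (2), (A), and (B). Then, for every $c_0>0$,*
$$\sup_{n\ge1,\ b\ge c_0n^{1/2+2\varepsilon}}\frac{E^Q(Z^2)}{P(S_n>b)^2}<\infty.$$
*The same holds with $Z'$ in place of $Z$.*

*Proof.* By Jensen's inequality it suffices to treat $Z$. Decreasing $c$ in (A) if necessary, we may assume that $c\le c_0$.

We first show that $(M_n)$ is bounded. Let $n$ be so large that $cn^{1/2+\varepsilon}\ge b_0$, and let $b\in\mathbb R$ be arbitrary. If $(n,b)$ is not active then $r_1=1$, and (5) with $T=1$ gives $V(n,b)\le M_{n-1}$. If it is active then (6) applies, by (A). Bounding each minimum by 1 and $\bar F(b)$ by $b^{-2}$, we find that
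$$V(n,b)\le CM_{n-1}\frac{n(1+\log n)}{b^2}\le CM_{n-1}\frac{1+\log n}{n^{2\varepsilon}}.$$
For large $n$ this too is at most $M_{n-1}$. Thus $M_n=M_{n-1}$ for all large $n$, and $M=\sup_nM_n$ is finite.

Now let $b\ge\max\{b_0,c_0n^{1/2+2\varepsilon}\}$. Lemma 2(iii), with $c'=\delta c_0$, and (1) give $h(m,\delta b)\le Cm\bar F(b)$ for all $m\le n$. A second application of (6) yields
$$V(n,b)\le CM\,\big(n\bar F(b)\big)^2. \tag{9}$$

The matching lower bound is the classical single-jump estimate. The $n$ events
$$\{X_i>2b,\ \ X_j\le2b\text{ for all }j\le n\text{ with }j\ne i,\ \ S_n-X_i\ge-b\},\qquad 1\le i\le n,$$
are disjoint and contained in $\{S_n>b\}$. By independence and Chebyshev's inequality,
$$P(S_n>b)\ge n\bar F(2b)\Big(1-\frac{2n}{b^2}\Big).$$
By (7) and (1), there is a $b_1\ge b_0$ such that the right-hand side is at least $n\bar F(b)/C$ when $b\ge b_1$. Together with (9), this proves the claim for $b\ge b_1$.

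Finally, if $c_0n^{1/2+2\varepsilon}\le b<b_1$ then $n$ is bounded. The claim then follows from $V(n,b)\le M$ and $P(S_n>b)\ge\bar F(b_1)^n$. ∎

It remains to verify the bounds in Lemma 2.

*Proof of Lemma 2.* (i) Consider a jump. At an active state, $r_k=h/\theta$ and $h<\kappa^{-1/2}$. At any other state, $r_k=1\le\kappa^{1/2}h$. In both cases $r_k\le C\min\{h,1\}$. If the step is not a jump then either $r_k=1$, or the state is active and $r_k\le1/(1-p)$, which is bounded by (B).

(ii) Since $\nu>1$, we have $h(1,x)\sim\bar F(x)$ as $x\to\infty$. Thus $(1,x)$ is active for large $x$, and $p(1,x)\to\theta a^{-\alpha}$. Condition (B) then gives $\theta a^{-\alpha}<1$. Hence there is an $x_0>0$ such that
$$m\,p(m,x)\le\frac{\theta\bar F(ax)}{\bar F_1(x)}\le1\qquad\text{for all }m\ge1,\ x\ge x_0.$$
The assertion follows from (4).

(iii) The first term of $h$ is at most $Cm\bar F(x)$. For the second, put $y=x/m^{1/2+\varepsilon}$, so that $y\ge c'm^\varepsilon$. For any $\zeta>0$, (1) gives
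$$\bar F(y)\le Cm^{(\alpha+\zeta)(1/2+\varepsilon)}\bar F(x)\qquad\text{and}\qquad\bar F(y)\le Cm^{-(\alpha-\zeta)\varepsilon}.$$
Multiplying the first inequality by the $(\nu-1)$th power of the second, we get $\bar F_1(y)^\nu\le Cm^{s}\bar F(x)$, where
$$s=(\alpha+\zeta)(\tfrac12+\varepsilon)-(\alpha-\zeta)\varepsilon(\nu-1).$$
As $\zeta\to0$, $s$ tends to $\alpha(\frac12+2\varepsilon)-\alpha\varepsilon\nu$, which is less than 1 by (2). A sufficiently small $\zeta$ therefore gives $s\le1$. ∎
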